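\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\+}[1]{\mathbf{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Us}{\widetilde{\mathbf U}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\de}{\mathrm{de}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\verify}{\textsc{VerifyInputs}}

\newtheorem{defin}{Definition}
\newtheorem{lem}[defin]{Lemma}
\newtheorem{thm}[defin]{Theorem}

\title{A Short Proof of Identification Invariance\\ for Clustering in Causal Data Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal data fusion asks whether a causal effect is determined by several
observational and experimental distributions that may cover different
variables. Merging a group of variables into one vertex makes the question
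smaller, but it may change the answer. Tabell, Tikka and Karvanen showed that
non-identifiability passes from the clustered graph to the original graph when
the group is a transit cluster and their algorithm \verify{} accepts the
inputs. We give a shorter proof of this theorem in its full generality. One
formula expresses the unclustered model in terms of the clustered one.
Positivity, the equality of the inputs and the difference of the causal effects
all follow from it, and no d-separation in the original graph is needed. The
argument also closes a gap concerning positivity in the earlier construction.
Finally, we prove the converse implication under the same conditions and show
that it can fail without them.
\end{abstract}

\section{Introduction}

Studies of the same system seldom record the same variables or perform the same
interventions. Causal data fusion is the problem of deciding what such studies
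determine together \citep{bareinboim2016}. A positive answer can often be
derived by do-calculus \citep{pearl1995}. The absence of a derivation does not
give a negative answer, because do-calculus is incomplete for arbitrary
observational and interventional marginals \citep{kivva2026}.
Non-identifiability is instead proved by constructing two models that agree on
the data and disagree on the effect. Both models must have positive
distributions, a requirement whose importance was shown by \citet{kivva2022}.

Clustering allows such a construction to be made in a small graph and reused in
a large one. \citet{tikka2023} introduced transit clusters and studied them for
one observational distribution. \citet{nykanen2026} treated a wider class of
clusters by means of hedges, again for one observational distribution. For
multiple data sources, the central result is Theorem~18 of \citet{tabell2026}:
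if their algorithm \verify{} accepts the clustered inputs, then an effect that
is not identifiable after clustering a transit cluster was not identifiable
before. \citet{karvanen2026} uses invariance under clustering as one of several
operations for extending non-identifiability constructions. We know of no proof
of the theorem other than the original one.

That proof passes the value of the cluster vertex along a path through the
cluster, replacing it at each step by a fresh draw with some probability. It
then factorizes the inputs in both graphs and matches the factors. This
requires do-calculus in the original graph, and hence two graphical results:
transit clusters survive edge removals, and clustering preserves d-separation
\citep[Lemmas~15 and~16]{tabell2026}. The proof also contains an induction
along the path and refers short paths to a separate result (their Theorem~19).

In this paper, we compute the joint distribution of the unclustered model once,
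in equation~\eqref{eq:key}, and obtain the inputs from it. The formula involves
the clustered model with the outgoing edges of the cluster vertex cut. This is
the graph in which \verify{} tests its back-door conditions, so the conditions
apply as they stand. The two graphical lemmas, the induction and the separate
result for short paths are no longer needed. The noisy path, the choice of the
noise distribution and the idea of the mixture~\eqref{eq:mix} are due to
\citet{tabell2026}. We alter their construction by adding noise at the first
vertex of the path as well, since positivity can otherwise fail. Cutting the
outgoing edges is the node splitting of \citet{richardson2013}, whose relation
to do-calculus is described by \citet{malinsky2019}.

Section~\ref{sec:notation} fixes the notation and lists the standard facts that
we use. Section~\ref{sec:clustering} states the theorem and its converse.
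Section~\ref{sec:examples} gives two examples that explain our departures from
the earlier treatment, and Section~\ref{sec:conclusion} concludes. The proofs
are in Appendix~\ref{apx:proofs}. The pruning results of \citet{tabell2026} are
separate from the theorem and are not considered here.

\section{Notations and Definitions}\label{sec:notation}

Capital letters stand for variables and vertices, small letters for values, and
bold letters for sets. The graph $\G[\overline{\+B},\underline{\+Z}]$ is $\G$
without the edges into $\+B$ and out of $\+Z$. The set $\de_\G(T)$ of
descendants of $T$ excludes $T$. The statement $(\+A\ind\+Z\mid\+C)_\G$ means
that $\+C$ d-separates $\+A$ from $\+Z$ in $\G$.

\begin{defin}[Causal model]
A \emph{causal graph} $\G$ is a directed acyclic graph on a finite set
$\+V\cup\Us$ in which the members of $\Us$ have no parents. A \emph{model} for
$\G$ defines each $V\in\+V$ as a function of its parents and of a dedicated
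error term. The error terms and the members of $\Us$ are mutually independent.
The model is \emph{positive} if $p(\+v)>0$ for all $\+v$.
\end{defin}

As in \citet{tabell2026}, a function may ignore some of its arguments, and
$p(\+v)$ is a point probability. The members of $\+V$ thus have finite or
countable state spaces, while the other variables are unrestricted. The
intervention $\doo(\+b)$ replaces the functions of $\+B$ by the constants
$\+b$, and we abbreviate $p(\+a\mid\doo(\+b),\+c)$ as $p_{\+b}(\+a\mid\+c)$.
Since $p_{\+b}(\+v)\ge p(\+v)$ whenever $\+v$ agrees with $\+b$, these
conditional probabilities are defined in every positive model.

\begin{defin}[Identifiability]
Let $\I=\{p_{\+b_i}(\+a_i\mid\+c_i)\}_{i=1}^n$ be a set of \emph{inputs}, where
$\+A_i,\+B_i,\+C_i\subseteq\+V$ are disjoint for each $i$. The effect
$p_{\+x}(\+y)$ is \emph{identifiable} from $(\G,\I)$ if any two positive models
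for $\G$ that agree on all inputs also agree on $p_{\+x}(\+y)$.
\end{defin}

We use three standard facts \citep{pearl1995,pearl2009}. The first is the
\emph{Markov property}: in any model, positive or not, d-separation implies
conditional independence. The others are rules 2 and 3 of do-calculus. For a
positive model and disjoint sets $\+A,\+B,\+C,\+Z\subseteq\+V$,
\begin{align*}
p_{\+b,\+z}(\+a\mid\+c)&=p_{\+b}(\+a\mid\+z,\+c)
 &&\text{if }(\+A\ind\+Z\mid\+B,\+C)_{\G[\overline{\+B},\underline{\+Z}]},
 \tag{rule 2}\\
p_{\+b,\+z}(\+a\mid\+c)&=p_{\+b}(\+a\mid\+c)
 &&\text{if }(\+A\ind\+Z\mid\+B,\+C)_{\G[\overline{\+B},\overline{\+Z(\+C)}]},
 \tag{rule 3}
\end{align*}
where $\+Z(\+C)$ consists of the members of $\+Z$ that are not ancestors of
$\+C$ in $\G[\overline{\+B}]$.

\section{Clustering with Multiple Data Sources}\label{sec:clustering}

We recall the setting of \citet{tabell2026} and then state the results.

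\subsection{Transit Clusters and Their Inputs}

Let $\G$ be a connected causal graph, and let $\+T\subset\+V\cup\Us$ be a
non-empty set that omits at least one member of $\+V$. We write
\[
\+S=\+V\cap\+T,\qquad \+W=\+V\setminus\+T .
\]
A member of $\+T$ is a \emph{receiver} if it has a parent outside $\+T$, and an
\emph{emitter} if it has a child outside $\+T$. The \emph{clustered graph}
$\G'$ has a single vertex $T$ in place of $\+T$. This vertex inherits all
outside parents and children of $\+T$, and $\+V'=\+W\cup\{T\}$.

\begin{defin}[Transit cluster]\label{def:transit}
The set $\+T$ is a \emph{transit cluster} if
\begin{enumerate}[label=(\roman*),nosep]
\item all receivers have the same parents outside $\+T$, and all emitters have
the same children outside $\+T$;
\item when both receivers and emitters exist, every receiver has a directed
path to an emitter, and every emitter has one from a receiver;
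\item every member of $\+T$ remains connected to a receiver or an emitter after
the edges into receivers and out of emitters are deleted.
\end{enumerate}
Paths of length zero are allowed.
\end{defin}

\begin{defin}[Clustered inputs]
The set $\I$ is \emph{compatible} with $\+T$ if all emitters belong to $\+V$,
some input meets $\+T$, and every input that meets $\+T$ does so in just one of
$\+A_i,\+B_i,\+C_i$, which then contains all emitters. Replacing the members of
$\+T$ in that set by $T$ gives the \emph{clustered inputs}
$\I'=\{p'_{\+b'_i}(\+a'_i\mid\+c'_i)\}_{i=1}^n$.
\end{defin}

We need only one fact about the inside of a transit cluster.

\begin{lem}\label{lem:path}
Let $\+T$ be a transit cluster whose emitters belong to $\+V$. There is a
directed path $T_1\to\dots\to T_m=E$ in $\+S$, with $m\ge1$, such that every
parent of $T$ in $\G'$ is a parent of $T_1$ in $\G$, and every child of $T$ in
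$\G'$ is a child of $E$ in $\G$.
\end{lem}

In particular, $\G'$ is acyclic, because a cycle through $T$ would give a cycle
through this path.

\subsection{Identification Invariance}

The tests made by \verify{} \citep[Algorithm~1]{tabell2026} are collected in
the next definition.

\begin{defin}[Admissible input]\label{def:admissible}
For the $i$th clustered input, let $\+A,\+B,\+C$ be the sets
$\+A'_i,\+B'_i,\+C'_i$ with $T$ removed. Put $\+D=\+A\cap\de_{\G'}(T)$,
$\+N=\+A\setminus\+D$ and $\mathcal H=\G'[\overline{\+B},\underline T]$. An
input that contains $T$ is \emph{admissible} if one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $T\in\+A'_i$, $\+C\cap\de_{\G'}(T)=\emptyset$ and
$(\+D\ind T\mid\+B,\+C,\+N)_{\mathcal H}$;
\item $T\in\+B'_i$;
\item $T\in\+C'_i$ and $(\+A\ind T\mid\+B,\+C)_{\mathcal H}$.
\end{enumerate}
An input that does not contain $T$ is \emph{admissible} if one of the following
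holds:
\begin{enumerate}[label=(\alph*),start=4]
\item some input $j$ has $T\in\+A'_j$ and $\+B'_j=\+C'_j=\emptyset$, and
\[
(\+A\ind T\mid\+B,\+C)_{\mathcal H},\qquad
(T\ind\+C\mid\+B)_{\G'[\overline{\+B}]},\qquad
(T\ind\+B)_{\G'[\overline{\+B}]};
\]
\item $(\+A\ind T\mid\+B,\+C)_{\G'[\overline{\+B},\overline{T(\+C)}]}$;
\item $\+C\cap\de_{\G'}(T)=\emptyset$, and some input $j$ has
$\+A\subseteq\+A'_j$, $\+B'_j=\+B\cup\{T\}$ and $\+C'_j=\+C$.
\end{enumerate}
\end{defin}

The call \verify$(\G',\I',T)$ returns TRUE if $T$ has no parents in $\G'$.
Otherwise it returns TRUE exactly when every input is admissible and no input
containing $T$ is conditioned on a descendant of $T$. The algorithm does not
list the first clause of (f) separately, because it makes that test when it
examines input $j$. The following theorem therefore contains Theorem~18 of
\citet{tabell2026}. It is slightly more general, as (b) and (c) allow
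conditioning on descendants of $T$.

\begin{thm}[Non-identifiability]\label{thm:main}
Let $\+T$ be a transit cluster in $\G$, let $\I$ be compatible with $\+T$, and
let $\+X,\+Y\subseteq\+V\setminus\+T$ be disjoint. Suppose that $T$ has no
parents in $\G'$ or that every input in $\I'$ is admissible. If $p_{\+x}(\+y)$
is not identifiable from $(\G',\I')$, then it is not identifiable from
$(\G,\I)$.
\end{thm}

In the proof, the cluster acts as a known noisy channel between the function of
$T$ and the children of $T$. Each of the conditions (a)--(f) lets us compute an
input of the model with the channel from the inputs of the model without it.
Two models with equal inputs therefore keep equal inputs. If the noise is
small, their causal effects remain different.

The converse implication requires less.

\begin{thm}[Identifiability]\label{thm:converse}
Let $\+T$ be a transit cluster in $\G$, let $\I$ be compatible with $\+T$, and
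let $\+X,\+Y\subseteq\+V\setminus\+T$ be disjoint. Suppose that for each input
with $T\in\+C'_i$, either (c) holds or $\+C_i\cap\+T$ is the set of emitters.
If $p_{\+x}(\+y)$ is identifiable from $(\G',\I')$, then it is identifiable
from $(\G,\I)$.
\end{thm}

The hypothesis on the inputs in Theorem~\ref{thm:main} implies the one in
Theorem~\ref{thm:converse}. Indeed, an admissible input with $T\in\+C'_i$
satisfies (c) by definition, and a parentless $T$ is isolated in $\mathcal H$.
Hence, whenever \verify{} returns TRUE, clustering is \emph{identification
invariant}: the effect is identifiable in both problems or in neither.

\section{Demonstrations}\label{sec:examples}

The two examples of this section are not used in the proofs.

\subsection{Positivity of the Unclustered Model}

Consider the graph $R\to E\to Y$ with a confounder $R\leftarrow U\to Y$, where
$U\in\Us$, and cluster $\{R,E\}$ as $T$. Let $U$ be a fair coin and let $T=U$.
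Let the function of $Y$ return an independent fair coin if $T=U$, and $0$
otherwise. This clustered model is positive, with $p'(t,y)=1/4$ for all $t,y$.

The construction of \citet{tabell2026} gives the function of $T$ to $R$
unchanged, makes $E$ a noisy copy of $R$, and lets $Y$ read $E$. Then $R=U$, so
$Y=0$ whenever $E\ne R$. Thus $p(R=0,E=1,Y=1)=0$, and the unclustered model is
not positive. Our proof avoids this by making $R$ noisy too.

\subsection{Conditioning on a Non-emitter}

Theorem~17 of \citet{tabell2026} states Theorem~\ref{thm:converse} for all
compatible inputs, but some further condition is needed. Consider the graph
$X\to R\to E\to Y$, the cluster $\{R,E\}$, and the compatible inputs
$p(x,y\mid r,e)$ and $p(e)$. The clustered inputs $p'(x,y\mid t)$ and $p'(t)$
determine the joint distribution, and hence $p'_x(y)=p'(y\mid x)$.

In the original graph, let $X$ be a fair coin. Let $R$, $E$ and $Y$ copy their
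parents with independent bit flips of probabilities $1/4$, $\theta$ and $1/4$,
where $0<\theta<1$. These models are positive, and neither
$p(x,y\mid r,e)=p(x\mid r)\,p(y\mid e)$ nor $p(e)=1/2$ depends on $\theta$.
However, $p_x(Y=x)=5/8-\theta/4$, so the effect is not identifiable. The first
input violates (c), and \verify{} rejects it.

\section{Conclusion}\label{sec:conclusion}

We have derived the soundness of \verify{} from one formula for the unclustered
model, with all separation arguments made in the clustered graph. The proof of
Theorem~\ref{thm:main} uses the definition of a transit cluster only to find
the path of Lemma~\ref{lem:path}, which explains why the rest of the internal
structure does not matter. Conditions (d)--(f) serve only to control the effect
of the noise on inputs that omit the cluster. We do not know whether another
construction would make them unnecessary.

\appendix
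\section{Proofs for Section~\ref{sec:clustering}}\label{apx:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
As $\G$ is connected, there is a receiver or an emitter. If only one kind
exists, take a single vertex of that kind. Otherwise, follow a directed path
from a receiver to an emitter and stop at the first emitter. This path stays in
$\+T$, because only emitters have children outside $\+T$. In both cases each
chosen vertex is an emitter or has a parent, so it belongs to $\+V$.
Definition~\ref{def:transit}(i) gives the claim on parents and children.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take two positive models for $\G'$ that agree on $\I'$ and whose values of
$p'_{\+x}(\+y)$ differ by $\delta>0$ at some $\+x,\+y$. Since $T$ occurs in an
input, it has the same state space in both. Fix the path of
Lemma~\ref{lem:path}.

If $T$ has no parents, then it has children, so $E$ is an emitter and occurs in
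every input that meets $\+T$. Rename $T$ as $E$, and make the other members of
$\+S$ independent fair coins that no function reads. This preserves positivity,
the equality of the inputs and both causal effects. We may therefore assume
that all inputs are admissible.

\medskip\noindent
\emph{Construction.} If some input has $T\in\+A'_j$ and
$\+B'_j=\+C'_j=\emptyset$, let $\pi$ be the distribution of $T$, which is then
common to the two models. Otherwise, let $\pi$ be any positive distribution on
the state space of $T$. Choose $\gamma\in(0,1)$ so that $\lambda=\gamma^m$
satisfies $1-\lambda<\delta/2$. From each of the two models, denoted by $\M'$,
define a model $\M$ for $\G$ as follows.
\begin{itemize}
\item The function of $T_1$ first computes an auxiliary value $T_0$, using the
function, the parents and the error term that $T$ has in $\M'$.
\item For $\ell=1,\dots,m$, the variable $T_\ell$ copies $T_{\ell-1}$ with
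probability $\gamma$ and is otherwise a fresh draw from $\pi$. The other
members of $\+S$ are fair coins.
\item The members of $\+W$ keep their functions, with $E$ in place of $T$.
\end{itemize}
The new random choices are independent and are placed in the error terms of
$\+S$. Members of $\Us\cap\+T$ are ignored. By Lemma~\ref{lem:path}, $\M$ is a
model for $\G$.

Let $K(\+s\mid t)$ be the probability that the new random choices turn $T_0=t$
into $\+S=\+s$. It is strictly positive and the same for both models. Below,
$e$ denotes the value of $E$ in $\+s$. Either all $m$ steps copy, or $E$ equals
the last fresh draw, so the marginal of $K$ for $E$ is
\begin{equation}\label{eq:channel}
K(e\mid t)=\lambda\,1\{e=t\}+(1-\lambda)\,\pi(e).
\end{equation}

\medskip\noindent
\emph{The joint distribution.} For $\+B\subseteq\+W$, let $q_{\+b,e}$ be the
distribution of $\M'$ under $\doo(\+b)$ when the children of $T$ read the
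constant $e$, while $T$ keeps its own function. This \emph{split model} has the
graph $\mathcal H=\G'[\overline{\+B},\underline T]$. Write $p'_{\+b,e}$ for the
distribution of $\M'$ under $\doo(\+b,T=e)$. Comparing the structural
equations gives
\begin{equation}\label{eq:split}
q_{\+b,e}(T=e,\+w)=p'_{\+b}(T=e,\+w),\qquad q_{\+b,e}(\+w)=p'_{\+b,e}(\+w).
\end{equation}
The distribution of $\M$ under $\doo(\+b)$ is
\begin{equation}\label{eq:key}
p_{\+b}(\+s,\+w)=\sum_t K(\+s\mid t)\,q_{\+b,e}(t,\+w).
\end{equation}
Indeed, $(T_0,\+S,\+W)=(t,\+s,\+w)$ exactly when these values satisfy every
structural equation. With the values inserted, the equations that produce
$\+S$ from $T_0$ involve only the new random choices, and they hold with
probability $K(\+s\mid t)$. The equations for $T_0$ and $\+W$ are those of the
split model, and they involve only the randomness of $\M'$. The two events are
independent, and summing over $t$ gives \eqref{eq:key}.

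The term $t=e$ shows that $p(\+s,\+w)\ge K(\+s\mid e)\,p'(T=e,\+w)>0$, so $\M$
is positive. We record three more consequences of \eqref{eq:key}, in each of
which the sets are disjoint subsets of $\+W$. First, if
$(\+D\ind T\mid\+B,\+Z)_{\mathcal H}$, the Markov property gives
$q_{\+b,e}(t,\+d,\+z)=q_{\+b,e}(\+d\mid\+z)\,q_{\+b,e}(t,\+z)$. The first
factor comes out of the sum, so by \eqref{eq:split} and rule~2,
\begin{equation}\label{eq:down}
p_{\+b}(\+d\mid\+s,\+z)=p'_{\+b,e}(\+d\mid\+z)=p'_{\+b}(\+d\mid T=e,\+z).
\end{equation}
Second, if $\+N\cup\+C$ contains no descendant of $T$ in
$\G'[\overline{\+B}]$, then splitting does not affect $T$, $\+N$ or $\+C$, so
\begin{equation}\label{eq:up}
p_{\+b}(\+c)=p'_{\+b}(\+c),\qquad
p_{\+b}(\+s,\+n\mid\+c)=\sum_t K(\+s\mid t)\,p'_{\+b}(t,\+n\mid\+c).
\end{equation}
Third, summing over $\+s$ and using \eqref{eq:channel} and \eqref{eq:split}
gives
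\begin{equation}\label{eq:mix}
p_{\+b}(\+w)=\lambda\,p'_{\+b}(\+w)+(1-\lambda)\sum_e\pi(e)\,p'_{\+b,e}(\+w).
\end{equation}

\medskip\noindent
\emph{The inputs agree.} It suffices to express each input of $\M$ in terms of
$K$, $\pi$, $\lambda$ and the inputs of $\M'$. An input that meets $\+T$
contains $E$, except possibly when $T$ has no children. In that case
$p'_{\+b,e}(\+w)$ does not depend on $e$, and any $e$ may be used in (b) and
(c). We follow Definition~\ref{def:admissible}.
\begin{enumerate}[label=(\alph*)]
\item By \eqref{eq:down} and \eqref{eq:up}, the input is a marginal of
\[
p_{\+b}(\+s,\+n,\+d\mid\+c)
 =p'_{\+b}(\+d\mid T=e,\+n,\+c)\sum_t K(\+s\mid t)\,p'_{\+b}(t,\+n\mid\+c).
\]
The clustered input $p'_{\+b}(t,\+n,\+d\mid\+c)$ determines the right-hand
side.

\item The functions of $\+W$ read no member of the cluster other than $E$. The
input therefore equals the clustered input $p'_{\+b,e}(\+a\mid\+c)$.

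\item By \eqref{eq:down}, $p_{\+b}(\+a\mid\+s,\+c)$ equals the clustered input
$p'_{\+b}(\+a\mid T=e,\+c)$. This depends on $\+s$ only through $e$, so
averaging over the members of $\+S$ that the input omits leaves it unchanged.

\item By the Markov property and rule~3, the last two separations give
$p'_{\+b}(t\mid\+c)=p'_{\+b}(t)=\pi(t)$. The second separation also excludes a
directed path from $T$ to $\+C$ in $\G'[\overline{\+B}]$. Thus \eqref{eq:up}
and \eqref{eq:channel} give
$p_{\+b}(e\mid\+c)=\pi(e)=p'_{\+b}(T=e\mid\+c)$. The first separation allows us
to use \eqref{eq:down}, so
\[
p_{\+b}(\+a\mid\+c)=\sum_e p'_{\+b}(\+a\mid T=e,\+c)\,p'_{\+b}(T=e\mid\+c)
 =p'_{\+b}(\+a\mid\+c).
\]

\item By rule~3, $p'_{\+b,e}(\+a,\+c)=p'_{\+b}(\+a\mid\+c)\,p'_{\+b,e}(\+c)$.
Taking the common factor out of \eqref{eq:mix} gives
$p_{\+b}(\+a,\+c)=p'_{\+b}(\+a\mid\+c)\,p_{\+b}(\+c)$, so the input equals the
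clustered input.

\item As $\+C$ contains no descendant of $T$, we have
$p_{\+b}(\+c)=p'_{\+b}(\+c)=p'_{\+b,e}(\+c)$. Dividing \eqref{eq:mix} by this
number gives
\[
p_{\+b}(\+a\mid\+c)=\lambda\,p'_{\+b}(\+a\mid\+c)
 +(1-\lambda)\sum_e\pi(e)\,p'_{\+b,e}(\+a\mid\+c),
\]
which is determined by the clustered inputs $i$ and $j$.
\end{enumerate}

\noindent
\emph{The causal effects differ.} By \eqref{eq:mix} with $\+B=\+X$, we have
$|p_{\+x}(\+y)-p'_{\+x}(\+y)|\le1-\lambda<\delta/2$ for each of the two models.
Their effects therefore still differ, and $p_{\+x}(\+y)$ is not identifiable
from $(\G,\I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Following \citet{tabell2026}, we regard the cluster as a vector. Let $\M$ be a
positive model for $\G$, and let $\+L\subseteq\+S$ contain all emitters. Define
a model $\M^{\+L}$ for $\G'$ by taking $T$ to be the vector $\+L$, or a
constant if $\+L$ is empty. The function of $T$ is obtained by substituting the
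functions of $\+S$ into one another. Its error term consists of the error terms
of $\+S$ and the members of $\Us\cap\+T$, none of which has a child outside
$\+T$.

Under any intervention on members of $\+W$, the pair $(\+L,\+W)$ has the same
distribution in $\M^{\+L}$ as in $\M$. Hence $\M^{\+L}$ is positive and has the
same effect $p_{\+x}(\+y)$. Moreover, an intervention on $T$ acts on $\+W$ in
the same way as any intervention on a subset of $\+S$ that fixes all emitters
at the corresponding values.

Let $\M'$ be the model $\M^{\+L}$ in which $\+L$ is the set of emitters. By
these observations, each input of $\M'$ equals the corresponding input of $\M$
or is a marginal of it, except possibly when $\+C_i\cap\+T$ contains a
non-emitter. In that case (c) holds, and rule~2 in $\M^{\+S}$ gives
$p_{\+b}(\+a\mid\+s,\+c)=p_{\+b,\+s}(\+a\mid\+c)$. The right-hand side depends
on $\+s$ only through the emitters. Conditioning on $\+C_i\cap\+T$ therefore
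gives the same result as conditioning on the emitters, and the two inputs are
equal here too.

Consequently, two positive models for $\G$ that agree on $\I$ yield two
positive models for $\G'$ that agree on $\I'$. These agree on $p_{\+x}(\+y)$ by
assumption, and so do the original models.
\end{proof}

\end{document}
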